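# The Computational Limits of Robust Entropy-regularized Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In the robust entropy-regularized Markov decision process (ER-MDP) of Mai and Jaillet, an expert hedges against transition probabilities in a Kullback–Leibler (KL) ball of radius $\beta$. The likelihood of a given reward can be evaluated almost as cheaply as without robustness. We show that this efficiency does not extend to learning the reward, and we find two exact limits.

First, we determine the smallest excess log-loss that a polynomial-time algorithm can guarantee unless P = NP, for every radius, discount factor and temperature. It equals the worst-case loss of ordinary maximum-entropy learning, which ignores the uncertainty.

Second, we consider state-only rewards that the non-robust model identifies with margin $\alpha$. They can be recovered in polynomial time if $\beta<\frac12\ln\frac1{1-\alpha^2}$. From this radius on, the problem is NP-hard.

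Both lower bounds hold when the model is correctly specified and the expert's policy is known exactly.

## 1 Introduction

This paper concerns the cost of inverse reinforcement learning (IRL) when the expert is unsure of the dynamics and acts conservatively. We ask how much of the expert's reward an efficient algorithm can recover.

Robust MDPs protect a policy against errors in the transition probabilities [8, 11]. Entropy regularization makes optimal policies stochastic, so that rewards can be fitted by maximum likelihood [19]. Mai and Jaillet [9] combine the two. For one KL bound per state and action, their complexity bounds for planning and for evaluating the likelihood exceed the non-robust ones by only a factor $O(\ln\epsilon^{-1})$. They propose maximizing this likelihood, a method they call Robust MaxEnt, and in their experiments it outperforms the standard MaxEnt method.

Their analysis covers one evaluation of the likelihood. It leaves open the search over rewards. Without robustness, and with the expert's policy known, this search is a convex program. One might hope that it also becomes only slightly more expensive, at least for a small radius.

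Our main contribution is to show that the search is NP-hard at every positive radius, and to prove matching upper and lower bounds on what remains possible. Theorem 3.1 gives the approximation threshold for the log-likelihood in closed form. One convex program attains it, and any improvement is NP-hard. Theorem 3.2 gives the critical radius for recovering an unconstrained state-only reward. Below it the reward is identified up to a constant, and we give an algorithm that finds it. At and above it, the rewards that explain a policy can encode the solutions of any Boolean circuit. As a consequence, a reward can be determined by few demonstrations and still be hard to compute.

**Related work:** For non-robust experts, Fu et al. [6] and Cao et al. [4] give conditions for identifying state-only rewards. Our margin is a quantitative condition of this kind. Schlaginhaufen and Kamgarpour [13] prove fast statistical rates and show that population maximum likelihood is equivalent to a convex problem, although sampled transitions can make the empirical likelihood nonconvex. Our lower bounds hold at the population level. Viano et al. [17] bound the degradation of MaxEnt under mismatched dynamics, which is the closest earlier result to Theorem 3.1(ii). Singh et al. [14] develop IRL methods for experts with coherent risk measures. The hardness results in [9, 18] concern planning with non-rectangular uncertainty, whereas planning is easy in all our instances. We know of no earlier hardness result or tractability threshold for the IRL problem of [9].

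Our proofs use several known ideas. Encoding a bit by an absolute value is familiar from the hardness of absolute value equations [10]. Our Label Cover argument is in the spirit of the inapproximability of quadratic and norm maximization over polytopes [2, 3]. The function $\psi$ below is the logarithm of Specht's ratio [15] and also appears in differential privacy [5]. Our recovery algorithm is a form of bound tightening, a standard technique in global optimization.

Section 2 sets up the problem and Section 3 states the two theorems. Section 4 draws consequences, Section 5 discusses other uncertainty sets, and Section 6 concludes. All proofs are in the supplementary material. We write $\mathrm{sp}(V)=\max_sV(s)-\min_sV(s)$ and $x_+=\max\{x,0\}$, and we write $\mathrm{kl}$ for the KL divergence between Bernoulli distributions.

## 2 Problem description

Let $\mathcal S$ and $\mathcal A$ be finite sets of states and actions, and let $p_{sa}$ be the nominal distribution of the next state. Fix a discount factor $\gamma\in(0,1)$, a temperature $\eta>0$ and a radius $\beta>0$. As in the experiments of [9], the adversary's problem is

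$$\sigma_{sa}(V)=\min\{q\cdot V:\ \mathrm{KL}(q\|p_{sa})\le\beta\}.$$

By [9, Theorem 3.1], the optimal value $V_r$ and policy $\pi_r$ for a reward $r$ satisfy

$$Q_r(s,a)=r(s,a)+\gamma\sigma_{sa}(V_r),\qquad V_r(s)=\eta\ln\sum_ae^{Q_r(s,a)/\eta},\qquad \pi_r(a|s)=e^{(Q_r(s,a)-V_r(s))/\eta}.\tag{1}$$

The associated Bellman operator $\mathcal T_r$ is a monotone $\gamma$-contraction. We write $V_r^0,Q_r^0,\pi_r^0$ for the non-robust versions, in which $\sigma_{sa}(V)$ is replaced by $p_{sa}\cdot V$.

The function $\sigma_{sa}$ is concave, monotone and positively homogeneous, and it commutes with adding constants. The data-processing inequality gives

$$0\le p_{sa}\cdot V-\sigma_{sa}(V)\le\omega\,\mathrm{sp}(V),\qquad \omega=\sup\{\rho-\rho':\ \mathrm{kl}(\rho'\|\rho)\le\beta\}.\tag{2}$$

Here $\omega$ is the largest total variation distance allowed by the KL bound, and $\omega\sim\sqrt{\beta/2}$ as $\beta\to0$.

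The learner is given the nominal dynamics, the parameters $\beta,\gamma,\eta$, and the expert's policy $\pi^*=\pi_{r^*}$. The reward $r^*$ is unknown. We assume that $V^*=V_{r^*}$ satisfies $\mathrm{sp}(V^*)\le B$, where $B>0$.

The expected log-likelihood that a policy $\pi$ loses at state $s$, compared with the expert, is $\ell_s(\pi)=\mathrm{KL}(\pi^*(\cdot|s)\,\|\,\pi(\cdot|s))$. We use two summaries:

$$\mathcal L_{\max}(\pi)=\max_s\ell_s(\pi),\qquad \mathcal L_\gamma(\pi)=\mathbb E\sum_{t\ge0}\gamma^t\ell_{s_t}(\pi).$$

The first bounds the loss per observation for any distribution of observed states. In the second, the trajectory starts from a given distribution $\mu$ and follows $\pi^*$ and the nominal dynamics. Telescoping (1) in the non-robust case gives

$$\eta\,\mathcal L_\gamma(\pi_r^0)=\mu\cdot V_r^0-\mathbb E\sum_t\gamma^tr(s_t,a_t)+\text{const}.$$

This is convex in $r$, and it is the objective of ordinary MaxEnt.

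**Model of computation.** Input numbers may be irrational, and an algorithm reads as many digits as it needs. Parameters such as $\beta,\gamma,\eta,B$ are fixed numbers whose digits are computable in polynomial time. Apart from rationals, our reductions use only finitely many constants of this kind. We call a search problem NP-hard if a polynomial-time algorithm for it would imply P = NP.

We use two standard facts. The value $\sigma_{sa}(V)$ can be computed by bisection [8, 11]. A Lipschitz convex function that can be evaluated efficiently can be minimized over a rational polytope by the ellipsoid method [7]. Both take time polynomial in the input size and the number of digits required.

## 3 Theoretical Limits and Algorithms

We first ask how well the likelihood can be maximized, and then when the reward itself can be recovered.

### 3.1 The Approximation Threshold for the Likelihood

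Let $r_\theta$ be affine in a parameter $\theta$ that ranges over a bounded polytope $\Theta$, given by rational inequalities. Assume $r^*=r_{\theta^*}$ for some $\theta^*\in\Theta$, so that zero loss is achievable. We abbreviate $\pi_{r_\theta}$ to $\pi_\theta$, and similarly for other quantities. Define

$$D=\frac{\gamma\,\omega\,B}{\eta(1-\gamma)},\qquad \psi(D)=\ln\frac{e^D-1}{D}+\frac{D}{e^D-1}-1.$$

**Theorem 3.1 (Approximation threshold).** *Fix any $\beta,\eta,B>0$ and $\gamma\in(0,1)$.*

*(i) In time polynomial in the input size and $\ln\epsilon^{-1}$, one can find $\theta\in\Theta$ with $\mathcal L_{\max}(\pi_\theta)\le\psi(D+\epsilon)$.*

*(ii) Ordinary MaxEnt achieves $\min_{\theta\in\Theta}\mathcal L_\gamma(\pi^0_\theta)\le\psi(D)$, and no smaller bound holds for all instances.*

*(iii) For every constant $c\in[0,\psi(D))$, it is NP-hard to find $\theta\in\Theta$ with $\mathcal L_{\max}(\pi_\theta)\le c$, even with two actions. The same holds for $\mathcal L_\gamma(\pi_\theta)$.*

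We have $\psi(D)\sim D^2/8$ as $D\to0$, and $\psi(D)=D-\ln D-1+o(1)$ as $D\to\infty$. For a small radius, the threshold is therefore asymptotic to

$$\frac{\beta\,\gamma^2B^2}{16\,\eta^2(1-\gamma)^2}.$$

The proof is in Section A.1. The robust and non-robust models differ through the premium $p_{sa}\cdot V-\sigma_{sa}(V)$, which is large only when the next-state value is widely spread. In our instances the expert's reward makes the premium nearly maximal at every step after the first. However, any reward in the class with a non-negligible spread reveals a good labeling of a Label Cover instance. An efficient learner is thus confined to rewards for which the two models nearly agree.

### 3.2 The Critical Radius for Reward Recovery

Now let the reward be an arbitrary function of the state, with no features or constraints. By (1), the map $r\mapsto V_r$ is a bijection of $\mathbb R^{\mathcal S}$ with inverse

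$$r[V](s)=V(s)-\eta\ln\sum_ae^{\gamma\sigma_{sa}(V)/\eta}.$$

It satisfies $\mathrm{sp}(r[V]-r[V'])\le2\,\mathrm{sp}(V-V')$, and adding a constant to $V$ adds a constant to $r[V]$. The reward $r[V]$ generates $\pi^*$ exactly when $Y(V)=y^*$, where

$$Y_{saa'}(V)=\sigma_{sa}(V)-\sigma_{sa'}(V),\qquad y^*_{saa'}=\frac\eta\gamma\ln\frac{\pi^*(a|s)}{\pi^*(a'|s)}.$$

Without robustness this system is linear, and we measure its conditioning as follows. Call two states *linked* if two actions at a common state lead to them with probability one. The adversary cannot alter such transitions, so the policy reveals the difference between the two values at any radius. Let $\mathcal D$ be the space of vectors that agree on linked states. The nominal dynamics have *margin* $\alpha$ if

$$\max_{s,a,a'}\,(p_{sa}-p_{sa'})\cdot\Delta\ \ge\ \alpha\,\mathrm{sp}(\Delta)\qquad\text{for all }\Delta\in\mathcal D.\tag{3}$$

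The non-robust model identifies the reward up to a constant exactly when (3) holds for some $\alpha>0$. Put

$$\beta_c(\alpha)=\frac12\ln\frac1{1-\alpha^2},\qquad \tau=\sqrt{1-e^{-2\beta}},$$

so that $\beta<\beta_c(\alpha)$ if and only if $\tau<\alpha$. Let $w_0\in(0,\frac12]$ be the largest number with $\mathrm{kl}(\frac12+w_0\|\frac12)\le\beta$.

**Theorem 3.2 (Critical radius).** *Fix $\alpha,\gamma\in(0,1)$ and $\beta,\eta>0$, and consider nominal dynamics with margin $\alpha$.*

*(i) If $\beta<\beta_c(\alpha)$, then $\pi^*$ determines $r^*$ up to a constant. Given $B$, $\xi\in(0,1)$ and a rational $\hat y$ with $\|\hat y-y^*\|_\infty\le\xi$, one can compute $\hat r$ with*

$$\mathrm{sp}(\hat r-r^*)\le\frac{60\,|\mathcal S|\,\xi}{\alpha-\tau}$$

*in time polynomial in the input size, $(\alpha-\tau)^{-1}$ and $\ln\xi^{-1}$.*

*(ii) If $\beta\ge\beta_c(\alpha)$, any Boolean circuit can be converted in polynomial time into dynamics with margin $\alpha$ and a policy $\pi^*$ with the following properties. There are three actions, each with at most two successors. The rewards that generate $\pi^*$, modulo constants, are in bijection with the satisfying assignments, and each has $\mathrm{sp}(V_r)\le3$. From any $r$ with $\|Y(V_r)-y^*\|_\infty<w_0/24$, a satisfying assignment is obtained by rounding. Finding such an $r$ is therefore NP-hard.*

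The proof is in Section A.2. Treating robustness as a perturbation through (2) would require $\alpha>2\omega$, which no margin satisfies once $\beta\ge\ln2$. To reach the true threshold, we compare the nominal distribution with a scaled-down copy of the adversary's distribution.

**Lemma 3.3.** *Let $\lambda=\operatorname{artanh}\tau$ and $\kappa=2\lambda/\sinh2\lambda\in(0,1)$. If $\mathrm{KL}(q\|p)\le\beta$, then $\|p-\kappa q\|_1\le\tau$.*

The algorithm maintains a polytope of candidate value functions. Each round solves polynomially many convex programs and shrinks the bound on its diameter by the factor $(1-\kappa+\tau)/(1-\kappa+\alpha)$.

The lower bound uses transitions with probabilities $(1\pm\tau)/2$, which the adversary can turn into fair coins. Two such actions can differ by $\tau$ in the nominal weight they give a state, while the expert gives that state the same weight under both.

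## 4 Applications

**Robust MaxEnt and MaxEnt.** Score each method by the likelihood under its own model. By Theorem 3.1, unless P = NP, no polynomial-time implementation of Robust MaxEnt has a better worst-case guarantee than MaxEnt, although only the former is correctly specified. This is consistent with the theorems and experiments of [9]. It shows that a general guarantee of improvement needs further assumptions on the instance, such as the margin condition of Theorem 3.2(i).

**Finite data and transfer.** The observed policy can always be copied. The purpose of learning a reward is to predict behavior elsewhere, as in the transfer experiments of [9]. This task can be statistically easy and computationally hard, whatever form the predictor takes.

**Corollary 4.1.** *Fix $\beta,\eta>0$ and $\gamma\in(0,1)$. Consider the instances of Theorem 3.2(ii), with $\alpha=\tau$, in which exactly one reward modulo constants generates $\pi^*$.*

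*(i) For $\epsilon\in(0,1)$, observing $O(\epsilon^{-2}\ln|\mathcal S|)$ actions per state determines $r^*$ within $\epsilon$ in span, with probability at least $0.99$.*

*(ii) Unless NP = RP, no randomized polynomial-time algorithm finds $\hat r$ with $\mathrm{sp}(\hat r-r^*)<(1-\gamma)/2$, even given $\pi^*$ exactly. Nor can such an algorithm predict which of two deterministic actions the expert prefers at one newly added state.*

## 5 Uncertainty Models

The upper bounds extend to state-dependent radii and to the sets with several KL bounds considered in [9]. Their proofs need only that each uncertainty set is compact and convex, contains $p_{sa}$, lies in the KL ball of radius $\beta$, and admits efficient linear minimization.

The lower bounds use a single KL bound with a common radius. They therefore apply to every model that includes this case, in particular to several KL bounds and to $(s)$-rectangular sets.

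## 6 Conclusion

Robustness adds little to the cost of planning in an ER-MDP, but it makes reward learning NP-hard. We determined the exact approximation threshold for the likelihood and the exact radius at which recovery of state-only rewards becomes hard.

These are worst-case results. The exact constant in Theorem 3.1(iii) uses a polytope of rewards, and we do not know the constant for unconstrained linear classes. For the discounted loss $\mathcal L_\gamma$, we attain $\psi(D)$ with the non-robust policy, and the threshold for robust policies may be larger.

# Supplementary Material

## A Proofs of Main Results

We use the Donsker–Varadhan inequality: for distributions $p,q$ and any vector $g$,

$$q\cdot g\le\mathrm{KL}(q\|p)+\ln(p\cdot e^g).\tag{4}$$

### A.1 Proof of Theorem 3.1

On $[0,D]$ define

$$G(x)=\ln\Big(1+\frac{e^D-1}{D}\,x\Big).$$

This function is concave with $G(0)=0$ and $G(D)=D$, so $G(x)\ge x$. Differentiation shows that $G(x)-x$ has maximum $\psi(D)$, attained at $x^*=1-D/(e^D-1)\in(0,D)$.

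Since $e^G$ is affine, every random variable $X\in[0,D]$ satisfies $\ln\mathbb E e^{G(X)}=G(\mathbb EX)$. Hence, if $\pi'\propto\pi e^X$ with $X\in[0,D]$, then

$$\mathrm{KL}(\pi\|\pi')=\ln\mathbb E_\pi e^X-\mathbb E_\pi X\le G(\mathbb E_\pi X)-\mathbb E_\pi X\le\psi(D).\tag{5}$$

By shifting $X$, the bound $\psi(D)$ holds whenever $X$ lies in an interval of length $D$.

**The convex program (part (i)).** For $\theta\in\Theta$ and $V\in\mathbb R^{\mathcal S}$, let

$$d_{sa}=r_\theta(s,a)+\gamma\sigma_{sa}(V)-V(s)-\eta\ln\pi^*(a|s).$$

Let $d^0_{sa}$ be the same expression with $p_{sa}\cdot V$ in place of $\sigma_{sa}(V)$. Since $d^0$ is affine and $d$ is concave, the function

$$F(\theta,V)=\max_{s,a}d^0_{sa}-\min_{s,a}d_{sa}$$

is convex. At $(\theta^*,V^*)$ we have $d=0$, so (2) gives $F\le\gamma\omega B=\eta(1-\gamma)D$.

Minimize $F$ over $\Theta$ and a rational box containing all $V$ with $\|V\|_\infty\le(\max_\Theta\|r_\theta\|_\infty+\eta\ln|\mathcal A|)/(1-\gamma)$. This box contains $V^*$, so we obtain a pair $(\theta,V)$ with $F\le\eta(1-\gamma)(D+\epsilon)$.

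Because $d\le d^0$, all the $d_{sa}$ lie in an interval $I$ of length $F$. So does

$$\mathcal T_\theta[V](s)-V(s)=\eta\ln\sum_a\pi^*(a|s)e^{d_{sa}/\eta}.$$

The operator $\mathcal T_\theta$ is monotone and satisfies $\mathcal T_\theta[V+t]=\mathcal T_\theta[V]+\gamma t$ for constants $t$. Iterating it shows that every entry of $V_\theta-V$ lies in $I/(1-\gamma)$. Therefore

$$Q_\theta(s,a)-V(s)-\eta\ln\pi^*(a|s)=d_{sa}+\gamma\big(\sigma_{sa}(V_\theta)-\sigma_{sa}(V)\big)\in\frac{I}{1-\gamma}.$$

At each state, $\pi_\theta\propto\pi^*e^X$ with $X$ in an interval of length at most $D+\epsilon$. Applying (5) with $D+\epsilon$ in place of $D$ proves (i).

**Ordinary MaxEnt (part (ii)).** It suffices to bound the loss of $\pi^0=\pi^0_{\theta^*}$. Put

$$U=\frac{V^0_{\theta^*}-V^*}{\eta},\qquad g_{sa}=\frac\gamma\eta\big(p_{sa}\cdot V^*-\sigma_{sa}(V^*)\big)\in[0,(1-\gamma)D].$$

By (1),

$$\ln\frac{\pi^0(a|s)}{\pi^*(a|s)}=g_{sa}+\gamma\,p_{sa}\cdot U-U(s).\tag{6}$$

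Hence $U$ is the fixed point of the monotone contraction

$$\mathcal H[U](s)=\ln\sum_a\pi^*(a|s)\exp(g_{sa}+\gamma\,p_{sa}\cdot U).$$

Let $W(s)=\mathbb E[\sum_t\gamma^tg_{s_ta_t}\mid s_0=s]\in[0,D]$, under $\pi^*$ and the nominal dynamics. Using $G(x)\ge x$ and then concavity,

$$g_{sa}+\gamma\,p_{sa}\cdot G(W)\le(1-\gamma)\,G\Big(\frac{g_{sa}}{1-\gamma}\Big)+\gamma\,p_{sa}\cdot G(W)\le G(g_{sa}+\gamma\,p_{sa}\cdot W).$$

The argument of the last $G$ has mean $W(s)$ under $\pi^*(\cdot|s)$. Since $e^G$ is affine, we get $\mathcal H[G(W)]\le G(W)$, and so $U\le G(W)$. Summing (6) along a trajectory with discounting gives

$$\mathcal L_\gamma(\pi^0)=\mu\cdot(U-W)\le\mu\cdot(G(W)-W)\le\psi(D).$$

Tightness is shown at the end of this section.

**Label Cover (part (iii)).** An instance of Label Cover is a bipartite graph $(\mathcal U,\mathcal U',E)$ with a map $f_e:\Sigma\to\Sigma'$ for each edge. A labeling satisfies $e=(u,v)$ if $f_e$ sends the label of $u$ to the label of $v$. We use the following theorem [1, 12]. For every $\delta>0$ there are finite alphabets $\Sigma,\Sigma'$ for which it is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies at most a fraction $\delta$ of the edges.

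**Choice of constants.** Fix $c\in[0,\psi(D))$. For $\chi\in(0,1)$, let

$$k(t)=\ln(1-\chi+\chi e^t)-\chi t.$$

This is the KL divergence from a Bernoulli($\chi$) distribution to the one whose log-odds are larger by $t$. It increases for $t\ge0$. For $\chi=x^*/D$ we have $k(D)=\psi(D)$. By continuity, we can fix a rational $\chi$ and a number $\omega'\in(0,\omega)$ with $k(D\omega'/\omega)>c$.

For $\rho\in(0,1)$ let $\underline\rho=\min\{\rho':\mathrm{kl}(\rho'\|\rho)\le\beta\}$. Fix a rational $\rho$ with $\rho-\underline\rho>\omega'$. To see that one exists, take a pair in (2) with difference above $\omega'$, increase $\rho'$ slightly to make the KL constraint strict, and perturb $\rho$. Finally, fix a rational $\delta\in(0,1)$ with

$$\frac{\beta+1}{\ln(1/\delta)}\le\rho-\underline\rho-\omega'.\tag{7}$$

**The instance.** Take a Label Cover instance with this $\delta$. Let $\Theta$ consist of all families of distributions $\theta_u$ on $\Sigma$ and $\theta_v$ on $\Sigma'$ such that $\theta_v$ is the image of $\theta_u$ under $f_e$ for each edge $e=(u,v)$. If $\Theta$ is empty, which linear programming detects, the instance is not fully satisfiable and we stop.

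The states are an initial state $s_0$, an absorbing state $s_\bot$, and *lottery states* $(u,z)\in\mathcal U\times\{0,1\}^\Sigma$. Define a distribution $\nu$ on lottery states as follows. The vertex $u$ is the left endpoint of a uniformly random edge, and the bits $z_l$ are independent Bernoulli($\rho$) variables, independent of $u$. Write $\sigma_\nu$ for the adversary's value at the nominal distribution $\nu$, and put

$$x_\theta(u,z)=\sum_{l\in\Sigma}\theta_u(l)z_l\in[0,1].$$

The transitions and rewards are as follows.

| State | Action | Next state | Reward $r_\theta$ |
|---|---|---|---|
| $s_0$ | 1 | drawn from $\nu$ | $\eta\ln\chi-\gamma B\underline\rho$ |
| $s_0$ | 2 | $s_\bot$ | $\eta\ln(1-\chi)$ |
| $s_\bot$ | 1, 2 | $s_\bot$ | $-\eta\ln2$ |
| $(u,z)$ | 1, 2 | drawn from $\nu$ | $Bx_\theta(u,z)-\gamma B\underline\rho-\eta\ln2$ |

Let $\pi^*(1|s_0)=\chi$, and let $\pi^*$ be uniform elsewhere. The construction has polynomial size because $\Sigma$ is fixed.

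Substitution in (1) gives $V_\theta(s_\bot)=0$. On lottery states it gives $V_\theta=Bx_\theta+\eta t_\theta$, where

$$t_\theta=\frac{\gamma B}{\eta(1-\gamma)}\big(\sigma_\nu(x_\theta)-\underline\rho\big)=\frac D\omega\big(\sigma_\nu(x_\theta)-\underline\rho\big).$$

At the initial state, $Q_\theta(s_0,1)=\eta(\ln\chi+t_\theta)$ and $Q_\theta(s_0,2)=\eta\ln(1-\chi)$. The policy $\pi_\theta$ is uniform at all other states, and $s_0$ is visited once. Thus

$$\mathcal L_{\max}(\pi_\theta)=\mathcal L_\gamma(\pi_\theta)=k(t_\theta).$$

**Completeness.** Suppose a labeling satisfies every edge, and let $\theta^*\in\Theta$ consist of the corresponding point masses. Then $x_{\theta^*}$ is the indicator of an event of $\nu$-probability $\rho$. Data processing gives $\sigma_\nu(x_{\theta^*})\ge\underline\rho$. Rescaling $\nu$ on the event and on its complement attains equality.

Hence $t_{\theta^*}=0$ and $\pi_{\theta^*}=\pi^*$. Also $V^*(s_0)=0$, so all values lie in $[0,B]$. The instance meets the assumptions of the theorem.

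**Soundness.** Let $J(\theta)=\mathbb E_u\sum_l\theta_u(l)^2$, with $u$ distributed as under $\nu$. If labels are drawn independently from $\theta\in\Theta$, the edge $e=(u,v)$ is satisfied with probability

$$\sum_l\theta_u(l)\,\theta_v(f_e(l))\ge\sum_l\theta_u(l)^2.$$

So if every labeling satisfies at most a fraction $\delta$ of the edges, then $J\le\delta$ on all of $\Theta$.

Next, in any instance, suppose $J(\theta)\le\delta$. Under $\nu$, the function $x_\theta$ has mean $\rho$ and variance $\rho(1-\rho)J(\theta)\le\delta$. For $|x|\le1$ and $h>0$, the power series gives $e^{hx}\le1+hx+e^hx^2$. Take $h=\ln(1/\delta)$. By (4), every $q$ with $\mathrm{KL}(q\|\nu)\le\beta$ satisfies

$$h(\rho-q\cdot x_\theta)\le\beta+\ln(1+e^h\delta)\le\beta+1.$$

With (7), this gives $\sigma_\nu(x_\theta)-\underline\rho\ge\omega'$, and so $k(t_\theta)>c$.

Now suppose a polynomial-time algorithm achieves loss at most $c$. Run it for its allotted time, and accept if it returns $\theta\in\Theta$ with $J(\theta)>\delta$. This accepts every fully satisfiable instance and rejects every instance of value at most $\delta$. Part (iii) follows.

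**Tightness of (ii).** Take a fully satisfiable instance. In the non-robust model, $\sigma_\nu(x_\theta)$ is replaced by $\nu\cdot x_\theta=\rho$. Every $\theta$ then has loss $k(D(\rho-\underline\rho)/\omega)>c$. Since $c<\psi(D)$ was arbitrary, the bound in (ii) is tight. ∎

### A.2 Proofs of Lemma 3.3 and Theorem 3.2

**Proof of Lemma 3.3.** We have $\cosh\lambda=(1-\tau^2)^{-1/2}=e^\beta$. For a vector $f$ with entries in $[-1,1]$, convexity gives $e^{-\lambda f}\le\cosh\lambda-f\sinh\lambda$. By (4) and $\ln x\le x-1$,

$$-\lambda\,q\cdot f\le\ln\big(\cosh^2\lambda-\sinh\lambda\cosh\lambda\ p\cdot f\big)\le\sinh^2\lambda-\sinh\lambda\cosh\lambda\ p\cdot f.$$

Dividing by $\sinh\lambda\cosh\lambda$ gives $(p-\kappa q)\cdot f\le\tau$. Take $f=\operatorname{sign}(p-\kappa q)$. ∎

**A family of convex functions (part (i)).** For states $s,i$ and an action $a$, define

$$h_{sai}(V)=p_{sa}\cdot V-\kappa\,\sigma_{sa}(V)-(1-\kappa)V(i).$$

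This is the maximum, over $q$ in the KL ball, of the linear forms with coefficient vectors $p_{sa}-\kappa q-(1-\kappa)\mathbf 1_i$. Each such vector has sum zero. By Lemma 3.3, its $\ell_1$ norm is at most $\tau+1-\kappa$. So $h_{sai}$ is convex and

$$|h_{sai}(V)-h_{sai}(V')|\le M\,\mathrm{sp}(V-V'),\qquad M=\frac{1-\kappa+\tau}{2}.\tag{8}$$

**Initialization.** Let $n=|\mathcal S|$ and $\zeta=2n\xi$. Choose a rooted spanning forest of the graph of linked states, with state $1$ as a root. Shift $r^*$ so that $V^*(1)=0$.

Let $V^\circ$ vanish at the roots, with differences along forest edges given by the corresponding entries of $\hat y$. On each tree, add the value of $V^*$ at its root, and call the result $\bar V$. This vector is used only in the analysis. It lies in $V^\circ+\mathcal D$ and satisfies $\|\bar V-V^*\|_\infty\le(n-1)\xi$. Hence

$$\mathrm{sp}(\bar V-V^*)\le\zeta,\qquad\|Y(\bar V)-\hat y\|_\infty\le\zeta.$$

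Put $C=\lceil B+\zeta\rceil$, $R_0=4C$, and

$$K_0=\{V\in V^\circ+\mathcal D:\ V(1)=0,\ \|V\|_\infty\le C\}.$$

We maintain a rational polytope $K_t\subseteq K_0$ such that $\bar V\in K_t$ and $\mathrm{sp}(V-V')\le R_t$ for all $V,V'\in K_t$. This holds at $t=0$.

**One round.** The algorithm performs three steps.

1. For all $s,a,i$, compute $m_{sai}$ within $\zeta$ of $\min_{V\in K_t}h_{sai}(V)$.

2. For all $s,a,a',i,j$, form the affine function
$$\Lambda_{saa'ij}(V)=(p_{sa}-p_{sa'})\cdot V+(1-\kappa)\big(V(j)-V(i)\big)-\kappa\hat y_{saa'}-m_{sai}+m_{sa'j}.$$
Round it to a rational affine function $\tilde\Lambda_{saa'ij}$ that differs from it by at most $\zeta$ on $K_0$.

3. Choose a rational $c_t\in[MR_t+4\zeta,\ MR_t+5\zeta]$ and set
$$K_{t+1}=\{V\in K_0:\ |\tilde\Lambda_{saa'ij}(V)|\le c_t\text{ for all indices}\},\qquad R_{t+1}=\frac{2MR_t+12\zeta}{1-\kappa+\alpha}.$$

**The invariant is preserved.** By the definitions,

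$$\Lambda_{saa'ij}(\bar V)=\big[h_{sai}(\bar V)-m_{sai}\big]-\big[h_{sa'j}(\bar V)-m_{sa'j}\big]+\kappa\big(Y_{saa'}(\bar V)-\hat y_{saa'}\big).$$

By (8) and the invariant, each square bracket lies in $[-\zeta,MR_t+\zeta]$. So $|\Lambda_{saa'ij}(\bar V)|\le MR_t+3\zeta$, and $\bar V\in K_{t+1}$.

Now take $V,V'\in K_{t+1}$ and put $\Delta=V-V'\in\mathcal D$. Choose $s,a,a'$ attaining the maximum in (3). Let $i$ minimize $\Delta$ and let $j$ maximize it. At both points, $|\Lambda_{saa'ij}|\le MR_t+6\zeta$. Therefore

$$(\alpha+1-\kappa)\,\mathrm{sp}(\Delta)\le\Lambda_{saa'ij}(V)-\Lambda_{saa'ij}(V')\le2MR_t+12\zeta,$$

which says that $\mathrm{sp}(\Delta)\le R_{t+1}$.

**Accuracy and cost.** The recursion for $R_t$ has ratio $(1-\kappa+\tau)/(1-\kappa+\alpha)\le1-(\alpha-\tau)/2$ and fixed point $12\zeta/(\alpha-\tau)$. After

$$T=\Big\lceil\frac{2}{\alpha-\tau}\ln\frac{R_0}{\zeta}\Big\rceil$$

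rounds, we have $R_T\le13\zeta/(\alpha-\tau)$. Any $V\in K_T$ then satisfies

$$\mathrm{sp}(r[V]-r^*)\le2(R_T+\zeta)\le\frac{56\,n\xi}{\alpha-\tau}.$$

Evaluating $r[V]$ within $\xi$ gives the stated bound. Each round solves $n^2|\mathcal A|$ convex programs. Each polytope is rebuilt from $K_0$ with polynomially many rounded constraints, so its description stays of polynomial size.

If two rewards generate $\pi^*$, take $B$ large enough for both. The same output is then within the stated bound of each. Letting $\xi\to0$ shows that they differ by a constant. This proves (i).

**From circuits to equations (part (ii)).** Write the circuit with AND and NOT gates. We express it with variables $b_1,\dots,b_N\in\{0,1\}$, the constant $b_0=0$, and equations

$$b_i+b_j=b_k+c,\qquad c\in\{0,1\}.\tag{9}$$

- The gate $b_j=\neg b_i$ becomes $b_i+b_j=b_0+1$.
- The gate $b_k=b_i\wedge b_j$ becomes $b_k+u=b_i$, $b_k+v=b_j$ and $b_i+v=z$, with new Boolean variables $u,v,z$. These equations force $b_k=b_ib_j$ and determine $u,v,z$.
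- For the output $b_o$, we add $b_o+b_0=b_0+1$.

The Boolean solutions of (9) are in bijection with the satisfying assignments.

**Two kinds of transition.** For distinct states $u,v$, let $\langle u,v\rangle$ be the uniform distribution on them. Let $[u,v]$ give probability $(1+\tau)/2$ to $u$ and $(1-\tau)/2$ to $v$. We have

$$\mathrm{kl}\Big(\frac12\,\Big\|\,\frac{1+\tau}2\Big)=-\frac12\ln(1-\tau^2)=\beta.$$

So in the ball around $[u,v]$, the probability of $u$ ranges over $[\frac12,\frac12+w_1]$ for some $w_1>0$. Consequently

$$\sigma_{[u,v]}(V)=\frac{V(u)+V(v)}2-w_1\big(V(v)-V(u)\big)_+,\qquad \sigma_{\langle u,v\rangle}(V)=\frac{V(u)+V(v)}2-w_0\,|V(u)-V(v)|.\tag{10}$$

**The instance.** We specify $\pi^*$ through $y^*$. There are three kinds of states.

- *Outcome states* are pairs $(i,t)$ with $0\le i\le N$ and $t\in\{-1,0,\frac12,1\}$. Action 1 stays in place, and actions 2 and 3 lead to $(i,0)$. We set $y^*_{s12}=y^*_{s13}=t$.
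- *Test states* are listed in the table below. Action 3 duplicates action 2, and $y^*_{s12}=y^*_{s13}$ is the listed target.
- Each test state $s$ has a *monitor state* $\hat s$. Its three actions lead to $s$, to $(0,0)$ and to $\hat s$. The policy at $\hat s$ is uniform.

For $x\in\mathbb R^{N+1}$ with $x_0=0$, let $V_x(i,t)=x_i+t$, and let $V_x$ vanish on test and monitor states. Put $E_{ij}=w_1(x_i-x_j-1)_+$. The last column of the table follows from (10).

| Test | Action 1 | Action 2 | Target | $Y_{s12}(V_x)$ |
|---|---|---|---|---|
| Range, each $i\ne j$ | $[(j,1),(i,0)]$ | $[(i,0),(j,-1)]$ | $1$ | $1-E_{ij}+E_{ji}$ |
| Bit, each $i\ge1$ | $[(i,0),(0,-1)]$ | $\langle(i,0),(0,\frac12)\rangle$ | $\frac{w_0}2-\frac34$ | $w_0\lvert x_i-\frac12\rvert-\frac34-E_{0i}$ |
| Sum, each equation (9) | $[(i,1),(j,0)]$ | $[(k,1),(0,0)]$ | $\frac c2$ | $\frac{x_i+x_j-x_k}2-E_{ji}+E_{0k}$ |

**The margin.** A vector $\Delta\in\mathcal D$ takes a common value $\Delta_i$ on the states $(i,\cdot)$. It takes the value $\Delta_0$ on all test and monitor states. At the range test $(i,j)$,

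$$(p_{s1}-p_{s2})\cdot\Delta=\tau(\Delta_j-\Delta_i).$$

Maximizing over $i,j$ shows that (3) holds with $\tau$ in place of $\alpha$. Since $\beta\ge\beta_c(\alpha)$, we have $\tau\ge\alpha$.

**Completeness.** If $b$ is a Boolean solution of (9) and $x=b$, then all $E_{ij}$ vanish and every target is met. So $r[V_b]$ generates $\pi^*$. The values of $V_b$ lie in $[-1,2]$.

**Soundness.** Suppose $\|Y(V)-y^*\|_\infty\le\xi<w_0/24$. Shift $V$ so that $V(0,0)=0$, and put $x_i=V(i,0)$. The outcome and monitor states give $\|V-V_x\|_\infty\le\xi$. Hence $\|Y(V_x)-y^*\|_\infty\le3\xi$. We apply the three tests in turn.

1. At most one of $E_{ij}$ and $E_{ji}$ is nonzero, so the range tests give $0\le E_{ij}\le3\xi$ for all $i,j$.
2. The bit tests give $w_0\big|\,|x_i-\frac12|-\frac12\big|\le6\xi$. So each $x_i$ is within $6\xi/w_0<\frac14$ of some $b_i\in\{0,1\}$.
3. The sum tests give $|x_i+x_j-x_k-c|\le12\xi$.

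Since $w_0\le\frac12$, it follows that

$$|b_i+b_j-b_k-c|\le12\xi+\frac{18\xi}{w_0}\le\frac{24\xi}{w_0}<1.$$

The left side is an integer, so $b$ solves (9). Moreover,

$$\|V-V_b\|_\infty\le\frac{7\xi}{w_0}.\tag{11}$$

Taking $\xi=0$ proves the bijection. Finally, the states $(i,0)$ are absorbing under all three actions. For $r=r[V]$, this gives

$$x_i=\frac{r(i,0)-r(0,0)}{1-\gamma},\tag{12}$$

and rounding recovers $b$ from $r$. ∎

### A.3 Proof of Corollary 4.1

**Statistical recovery.** All entries of $y^*$ lie in $[-1,1]$, so all action probabilities are bounded below by a constant that depends only on $\gamma/\eta$. Fix $\xi<w_0/48$. By Hoeffding's inequality and a union bound, $O(\xi^{-2}\ln|\mathcal S|)$ observations per state give $\|\hat y-y^*\|_\infty\le\xi$ with probability at least $0.99$.

On this event, choose any $V$ with $\|Y(V)-\hat y\|_\infty\le\xi$. One exists, since $V^*$ qualifies. Apply (11) with $2\xi$ in place of $\xi$. The solution $b$ is unique, so $\mathrm{sp}(r[V]-r^*)\le56\xi/w_0$. Taking $\xi=\epsilon w_0/56$ proves (i).

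**Computational hardness.** If $\mathrm{sp}(\hat r-r^*)<(1-\gamma)/2$, then (12) applied to $\hat r$ is at distance less than $\frac12$ from $b_i$. Rounding recovers the satisfying assignment.

For transfer, add a state at which action 1 leads to $(i,0)$ and the other actions lead to $(0,\frac12)$. The values of the old states do not change. The expert prefers action 1 to action 2 exactly when $b_i=1$, so $N$ such predictions recover the assignment.

By the Valiant–Vazirani theorem [16], a randomized polynomial-time algorithm that finds the satisfying assignment of every uniquely satisfiable circuit implies NP = RP. This proves (ii). ∎

## B Discussion of the Margin

The restriction to $\mathcal D$ in (3) affects the critical margin only by a constant factor. If (3) is required for all $\Delta\in\mathbb R^{\mathcal S}$, Theorem 3.2(i) still holds, and the instances of part (ii) have margin $\tau/4$.

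To see this, let $m$ be the left side of (3) for an arbitrary $\Delta$. Let $\Delta'\in\mathcal D$ agree with $\Delta$ on the states $(i,0)$. The outcome and monitor states give $\|\Delta-\Delta'\|_\infty\le m$. In a range test, the two states $(j,\pm1)$ have total weight one, so $\tau\,\mathrm{sp}(\Delta')\le2m$. Hence $\mathrm{sp}(\Delta)\le2m/\tau+2m\le4m/\tau$.
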